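# When does an unpredictable discrete gain cost extra bits?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the system $X_{n+1}=A_nX_n+W_n-U_n$ in $\mathbb R^d$, controlled over a rate-limited link. The gains $A_n$ are i.i.d. invertible matrices hidden from the controller. Their law is discrete and may have unbounded support. We assume weak moment conditions, and densities for the noise and the initial state.

Stability in probability requires at least $\Lambda$ bits per step, where $\Lambda$ is the sum of the positive Lyapunov exponents. We show that $\Lambda$ is the exact variable-rate threshold if no unstable irreducible component has two different exponents. With finite second moments and below the uncertainty threshold, it is then also the variable-rate threshold for second-moment stability. It is the exact fixed-rate threshold for stability in probability if the gains generate a virtually abelian group on every unstable or marginal component.

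On unstable components, both conditions are also necessary. For necessity we assume that some gain is a scalar matrix, that the system is completely reducible or has only positive exponents, and, for fixed rates, that the entries are algebraic. With positive exponents, these results say that variable-rate codes reach $\Lambda$ exactly when the closure of the group generated by the gains is amenable, and fixed-rate codes do so exactly when the group itself is amenable.

## 1. Introduction

The classical data-rate theorems identify the rate needed to stabilize a known linear plant with the rate at which it expands unstable volume [4], [5]. We ask when this remains true if the plant is redrawn at every step and the controller does not see the draw. The system is

$$X_{n+1}=A_nX_n+W_n-U_n,\qquad X_n,U_n\in\mathbb R^d. \tag{1}$$

For $d=1$, Kostina, Peres, Ranade and Sellke [1] proved that some finite fixed rate gives second-moment stability if $\operatorname{Var}A<1$ and $A,W$ have $4+\epsilon$ moments. They left open the gap to the converse bound, and the vector case, where different directions grow at different speeds. We take up both questions for discrete gains, with stability in probability as the basic criterion. All results use the assumptions of Section 2: a discrete law on invertible matrices, moments of some positive order, and densities for $X_0$ and $W$.

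Let $R_{\rm fix}$ and $R_{\rm var}$ be the infimal fixed and variable rates that give stability in probability. Let $\lambda_1\ge\dots\ge\lambda_d$ be the Lyapunov exponents in bits, and put $\Lambda=\sum_i\lambda_i^+$. One always has

$$\Lambda\le R_{\rm var}\le R_{\rm fix}.$$

Let $\Gamma$ be the group generated by the possible gains. In a suitable basis $\Gamma$ is block upper triangular with irreducible diagonal blocks, which we call its *components*. A component is *unstable*, *marginal* or *stable* according as its top exponent is positive, zero or negative. The group is *completely reducible* if the form can be taken block diagonal. A group is *virtually abelian* if it has an abelian subgroup of finite index.

**Theorem 1.1 (Achievability).**

(a) *If every unstable component has all its exponents equal, then $R_{\rm var}=\Lambda$. Suppose in addition that $X_0,A,W$ have second moments and that, in some Euclidean norm,*

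$$\mathbb E|(A-\mathbb EA)x|^2<|x|^2\quad\text{for all }x\ne0. \tag{2}$$

*Then $\Lambda$ is also the infimal variable rate for second-moment stability.*

(b) *If $\Gamma$ acts as a virtually abelian group on every unstable or marginal component, then $R_{\rm fix}=\Lambda$. Every link of fixed rate $R>\Lambda$ allows $\sup_n\mathbb E|X_n|^\beta<\infty$ for some $\beta>0$.*

For $d=1$, (2) is the uncertainty threshold $\operatorname{Var}A<1$ of [6]. Our main result is the converse.

**Theorem 1.2 (Converse).** *Assume that some scalar matrix has positive probability, and that either $\Gamma$ is completely reducible or $\lambda_d>0$.*

(a) *If some unstable component has two different exponents, then $R_{\rm var}>\Lambda$.*

(b) *If the gains have algebraic entries and the action on some unstable component is not virtually abelian, then $R_{\rm fix}>\Lambda$.*

For fully unstable plants, the two criteria are amenability in two topologies.

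**Corollary 1.3.** *Assume that $\lambda_d>0$ and that some scalar matrix has positive probability. Then $R_{\rm var}=\Lambda$ if and only if the closure $\overline\Gamma\subset GL_d(\mathbb R)$ is amenable. If the entries are algebraic, then $R_{\rm fix}=\Lambda$ if and only if $\Gamma$ is amenable as a discrete group.*

In one dimension, the known-gain formula $\lfloor a\rfloor+1$ of [2] extends to discrete random gains.

**Corollary 1.4.** *If $d=1$ and $|A|$ is not constant, the least constant alphabet size that gives stability in probability is $\lfloor 2^{\mathbb E\log_2|A|}\rfloor+1$.*

Three examples, with Gaussian $X_0$ and $W$, illustrate the results.

1. Let $A=\begin{pmatrix}4&\xi\\0&2\end{pmatrix}$ with $\xi$ a fair bit. A product of gains determines all its factors, so describing it costs one bit per step. Nevertheless $R_{\rm fix}=\Lambda=3$.
2. Let $O_1,O_2$ be the rotations of $\mathbb R^3$ by $\arccos(3/5)$ about two coordinate axes. They generate a free group [23]. Let $A$ equal $2I,2O_1,2O_2$ with probabilities $\frac34,\frac18,\frac18$. The left side of (2) is at most $\frac45|x|^2$, so every variable rate above $3$ gives second-moment stability. Yet $R_{\rm fix}>3$.
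3. Let $A$ be uniform on $I$, $\begin{pmatrix}1&1\\0&1\end{pmatrix}$ and $\begin{pmatrix}1&0\\1&1\end{pmatrix}$. Here $\lambda_1>0>\lambda_2$ by [16], and even $R_{\rm var}$ exceeds $\Lambda$.

We do not determine the fixed-rate threshold for the second moment. Our lower bounds apply to it, but Theorem 1.1(b) controls only a small moment.

### A. Strategy overview

The controller stays passive for long stretches. Occasionally it bets on the gain and applies the control that cancels the state if the bet is right. One successful bet erases all earlier growth. A variable-rate encoder can describe the state just before a bet. A fixed-rate encoder must describe it gradually, and so must also report how the gains have moved it in the meantime. For commuting gains it suffices to report how often each one occurred.

The converse shows that every nearly optimal strategy must behave in a similar way. Its messages carry almost no information about the gains, and this forces the control to be negligible at most times. Stability must then come from rare, deep collapses. Well before such a collapse, the state can be computed accurately from the messages and the later gains. If two exponents differ, this reveals too much about the earlier gains. If the rate is fixed, it confines the state to a sparse set, and a distribution nearly invariant under a non-amenable group cannot charge such a set.

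### B. Related work

The closest works are [1] and the paper of Kostina, Peres, Rácz and Ranade [3], which gives a converse bound and a variable-rate strategy for scalar random gains. Bounded uncertainty is treated in [7], [8], and jump systems with a mode known to the controller in [9]. For switched systems with an unknown mode, [10], [11] obtain sufficient rates by transmitting the mode at each sampling time.

Our strategies use zooming [12], the queueing of a virtual state description as in [13], and the normal and emergency modes of [1]. Betting on an atom appears in work on control capacity [14]. The sublinear entropy of abelian random walks is classical [15].

The converse adapts the volume argument of [4], [5], Riesz's rising sun construction, Furstenberg's minimal-subspace argument [16], and the supersolution bound of Donsker and Varadhan [22]. Algebraic entries are used to separate group elements, as in [20], [21].

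## 2. Setup

Logarithms are to base 2. The variables $X_0,A_0,W_0,A_1,W_1,\dots$ are independent. The $A_n$ have a common law $\mu$ on a countable subset of $GL_d(\mathbb R)$, and the $W_n$ have a common law. Both $X_0$ and $W$ have densities. For some $\alpha>0$,

$$\mathbb E\left[\|A\|^\alpha+\|A^{-1}\|^\alpha+\mu(A)^{-\alpha}+|W|^\alpha+|X_0|^\alpha\right]<\infty. \tag{3}$$

The conditions on $A$ hold for every finitely supported law, and for unbounded ones such as the geometric law on $\{1,2,\dots\}$.

At time $n$ the encoder has seen $X_0,\dots,X_n$ and sends a symbol $Y_n$ from a countable set. It may use private randomness. The control $U_n$ is a function of $Y_0^n$. The system is *stable in probability* if $\sup_n\mathbb P(|X_n|>K)\to0$ as $K\to\infty$. It is *second-moment stable* if $\limsup_n\mathbb E|X_n|^2<\infty$.

The *variable rate* of a strategy is $\limsup_N H(Y_0^{N-1})/N$. A link has *fixed rate* $R$ if $Y_n\in\{1,\dots,M_n\}$ for deterministic $M_n$ satisfying

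$$\Big|\sum_{i=n}^{n+\ell-1}\log M_i-R\ell\Big|\le1\quad\text{for all }n,\ell. \tag{4}$$

This includes constant alphabets, and links that carry $\lfloor(n+1)R\rfloor-\lfloor nR\rfloor$ bits at time $n$.

We may assume that the encoder knows the past gains and disturbances. Indeed, after seeing $X_{n+1}$, it can draw a pair from the conditional law of $(A_n,W_n)$ given $X_n$ and $X_{n+1}+U_n$. The drawn pairs are i.i.d. with the correct law, are independent of $X_0$, and generate the same trajectory.

Write $G_{n,\ell}=A_{n+\ell-1}\cdots A_n$. For a matrix $g$ with singular values $\sigma_i(g)$, put $\Phi(g)=\prod_i\max(1,\sigma_i(g))$. Integer parts of vectors are taken coordinatewise.

## 3. Description of the Strategies

In a block triangular basis, the $i$th part of the state obeys

$$X^i_{n+1}=A^{ii}_nX^i_n+V^i_n-U^i_n,\qquad V^i_n=W^i_n+\sum_{j>i}A^{ij}_nX^j_n. \tag{5}$$

We control each component separately and treat $V^i$ as noise. In Sections 3.A and 3.B we drop the superscript, and $d$ is the dimension of the component.

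### A. Fixed rate

Suppose that the component's share of the link carries at least $R\ell-O(1)$ bits in any $\ell$ consecutive steps. Divide time into blocks of length $T$, each carrying $B=RT-O(1)$ bits. The controller acts only at the last step of a block. With $Z_j=X_{jT}$ and $G_j=G_{jT,T}$,

$$Z_{j+1}=G_jZ_j+D_j-u_j,$$

where $u_j$ is that control and $D_j$ is the noise accumulated over the block. Fix a value $g$ that $G_0$ takes with positive probability. Initialize with $Z_{-1}=\hat Z_{-1}=u_{-1}=0$, $k_{-1}=0$, $G_{-1}=g$ and $D_{-1}=X_0$.

1. At time $(j+1)T$, the encoder takes the least integer $k_{j+1}\ge\max(0,k_j-1,\log|D_j|)$ and sets
$$q_j=\big\lfloor 2^{-k_{j+1}}\big(G_j(Z_j-\hat Z_j)+D_j\big)\big\rfloor,\qquad \hat Z_{j+1}=G_j\hat Z_j-u_j+2^{k_{j+1}}q_j.$$
By induction, $Z_j-\hat Z_j\in2^{k_j}[0,1)^d$. Thus $q_j$ is a lattice point of $G_j[0,2]^d+[-2,2]^d$. There are at most $C_d\Phi(G_j)$ such points.

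2. Message $j$ consists of a Shannon codeword for $G_j$, the integer $k_{j+1}-k_j+1$ in unary, and the index of $q_j$. It joins a first-in, first-out queue, from which up to $B$ bits are sent per block.

3. Block $j$ is *clear* if the queue is empty at its end. Let $\chi_j$ indicate this event. In a clear block the controller has received all messages through $j-1$, so it knows $\hat Z_j$. It sets $u_j=\chi_jg\hat Z_j$.

Consequently,

$$\hat Z_{j+1}=(G_j-\chi_jg)\hat Z_j+2^{k_{j+1}}q_j. \tag{6}$$

The value of $\chi_j$ is determined before the gains of block $j$ are drawn.

### B. Variable rate

Fix an atom $a$ of the gain. Each period has $L$ active steps followed by $T$ silent steps. In an active step, the encoder sends $\lfloor X_n\rfloor$ and the controller applies $U_n=a\lfloor X_n\rfloor$. In a silent step, the symbol is constant and $U_n=0$.

### B′. Variable rate with a second-moment guarantee

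This construction modifies a given strategy for the whole system. Use cycles of length $N+\lceil\log^2N\rceil$, and restart the given strategy at the beginning of each cycle. Count time within the cycle. Let $\tau$ be the first time at which $n=N$, or $|X_n|>K$, or the proposed control has norm above $K$. From time $\tau$ to the end of the cycle, the encoder sends $\lfloor X_n\rfloor$ with an emergency flag, and $U_n=(\mathbb EA)\lfloor X_n\rfloor$.

## 4. Preparations for Analysis

### A. Random products and amenability

We use four standard facts. The first three hold under (3).

- **(F1)** $n^{-1}\log\sigma_i(G_{0,n})\to\lambda_i$ almost surely and in $L^1$ [17]. Hence $n^{-1}\log\Phi(G_{0,n})\to\Lambda$.
- **(F2)** The exponents of a block triangular product are those of its diagonal blocks, with multiplicity [18].
- **(F3)** If $\Gamma$ is irreducible, then $n^{-1}\log(|G_{0,n}x|/|x|)\to\lambda_1$ in $L^1$, uniformly in $x\ne0$ [16], [17, Ch. 4]. Applied to $A^{-1}$, this gives the limit $-\lambda_d$ for $G_{0,n}^{-1}$.
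- **(F4)** A subgroup of $GL_d(\mathbb R)$ that is amenable as a discrete group has a solvable subgroup of finite index [19].

A countable group, or a closed matrix group, is *amenable* if each of its continuous actions on a compact metric space has an invariant probability measure. For countable groups this is equivalent to having an invariant mean, that is, an invariant finitely additive probability on all subsets. A countable group that acts amenably on an invariant subspace and on the quotient acts amenably on the whole space, since the kernel of the two actions is abelian. Here "acts amenably" means that the image group is amenable.

**Proposition 4.1.** *If $\overline\Gamma$ is amenable, every component has equal exponents. The discrete group $\Gamma$ is amenable if and only if it is virtually abelian on every component.*

*Proof.* Take an invariant probability $\nu$ on the projective space of a component. For $g\in\Gamma$,

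$$\int\log\frac{|gx|}{|x|}\,d\nu=-\int\log\frac{|g^{-1}x|}{|x|}\,d\nu.$$

Put $g=G_{0,n}$, take expectations and apply (F3). The largest and smallest exponents agree.

If $\Gamma$ is amenable, its image on a component is virtually solvable by (F4). By the Lie–Kolchin theorem, some normal subgroup $\Gamma_0$ of finite index in this image is triangular over $\mathbb C$. The commutator subgroup of $\Gamma_0$ therefore fixes a nonzero real vector. Its fixed space is invariant, hence is the whole component. So $\Gamma_0$ is abelian. The reverse implication follows from the extension property above. ∎

### B. Tame sequences

Call a random sequence $(Z_j)$ *tame* if $\sup_j\mathbb E|Z_j|^\beta<\infty$ for some $\beta>0$. Sums and products of tame sequences are tame, whatever their dependence.

**Proposition 4.2.** *Let $Z_{j+1}=B_jZ_j+D_j$, with $Z_0$ and $(D_j)$ tame. Put $\Pi_{m,\ell}=B_{m-1}\cdots B_{m-\ell}$. If $\mathbb E\|\Pi_{m,\ell}\|^\beta\le Ce^{-c\ell}$ for some $\beta,c,C>0$ and all $\ell\le m$, then $(Z_j)$ is tame. This bound holds if $\mathbb P(\Pi_{m,\ell}\ne0)$ decays exponentially in $\ell$, uniformly in $m$, and the $\|B_j\|$ are dominated by an independent tame sequence.*

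*Proof.* Expand $Z_m=\Pi_{m,m}Z_0+\sum_{\ell<m}\Pi_{m,\ell}D_{m-\ell-1}$. Raise to a small power, use subadditivity, and apply Cauchy–Schwarz to each term. For the last claim, let $\xi_j$ be the dominating variables. Then

$$\mathbb E\|\Pi_{m,\ell}\|^\beta\le\mathbb P(\Pi_{m,\ell}\ne0)^{1/2}\big(\sup_j\mathbb E\xi_j^{2\beta}\big)^{\ell/2},$$

and the supremum is at most $1+o(1)$ as $\beta\to0$. ∎

## 5. Analysis of the Strategies

The first two lemmas concern one component (5). We assume that its initial state and its noise $(V_n)$ are tame. The noise $V_n$ may depend arbitrarily on the past and on $(A_n,W_n)$.

**Lemma 5.1.** *If the component's group is virtually abelian and $R$ exceeds the sum of its positive exponents, the strategy of Section 3.A makes the state tame for large $T$.*

**Lemma 5.2.** *Let the component have dimension $d$ and top exponent $\lambda$, and let $R>d\lambda^+$. For suitable $L,T$, the strategy of Section 3.B makes the state tame and has $H(Y_0^{N-1})\le RN+O(1)$. All choices and bounds depend on $X_0$ and $V$ only through their moment bounds.*

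**Lemma 5.3.** *Assume (2) and finite second moments. Suppose that for each $C_0$ some strategy for (1) makes the state tame and has $H(Y_0^{N-1})\le RN+O(1)$, uniformly over initial states with $\mathbb E|X_0|^2\le C_0$. Then every variable rate above $R$ gives second-moment stability.*

### A. Proof of Theorem 1.1

Treat the components of (5) from last to first. Once the later components are tame, so is $V^i$. Let $\Lambda_i$ be the sum of the positive exponents of component $i$. By (F2), $\sum_i\Lambda_i=\Lambda$.

In (a), the quantity $d\lambda^+$ of Lemma 5.2 equals $\Lambda_i$ for every component. Adding the entropies gives $R_{\rm var}\le\Lambda$, and Lemma 5.3 gives the second-moment statement.

In (b), a stable component needs no control. Indeed, for it $\mathbb E\|G_{0,t}\|^\beta<1$ for some $t$ and small $\beta$, so Proposition 4.2 applies. Share the link periodically among the other components, giving each a rate above its $\Lambda_i$, and apply Lemma 5.1.

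The matching bound $R_{\rm var}\ge\Lambda$ is part of Lemma 6.1. ∎

### B. Proofs of Lemmas

*Proof of Lemma 5.1.* We first show that $H(G_0)=o(T)$. Let $\Gamma_0$ be an abelian subgroup of finite index. Fix coset representatives, and let $r_t$ represent $G_{0,t}\Gamma_0$, with $r_0=I$. Then $c_t=r_{t+1}^{-1}A_tr_t\in\Gamma_0$ is a function of $(A_t,r_t)$, and $G_0=r_Tc_{T-1}\cdots c_0$. So $G_0$ is determined by $r_T$ and the number of occurrences of each pair $(A_t,r_t)$.

For a finite set $F$ of gains, the counts with $A_t\in F$ have entropy $O_F(\log T)$. Listing the remaining pairs in place costs at most

$$T\big(H(A\mathbf 1_{A\notin F})+\mathbb P(A\notin F)\log[\Gamma:\Gamma_0]\big).$$

Since $H(A)<\infty$, the bracket tends to zero as $F$ grows. This proves the claim.

Message $j$ has length at most $L_j+k_{j+1}-k_j$, where

$$L_j=\log\frac1{P_{G_0}(G_j)}+\log\Phi(G_j)+C_d.$$

The $L_j$ with $j\ge0$ are i.i.d. and have an exponential moment by (3), while $L_{-1}$ is constant. By (F1) and the claim, we can choose $T$ and $\theta>0$ with $\mathbb EL_0\le(1-3\theta)B$. Also $2^{k_{j+1}}\le\max(1,2^{k_j-1},2|D_j|)$, and $(D_j)$ is tame. Hence $(2^{k_j})$ is tame, and $k_j$ has uniformly exponential tails.

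Suppose that fewer than $\theta\ell$ of the blocks $m-\ell,\dots,m-1$ are clear. Let $i$ be the last clear block before them, or $-1$ if there is none, and put $t=m-1-i\ge\ell$. At least $(1-\theta)t$ of the blocks $i+1,\dots,m-1$ send $B$ bits. These bits all come from messages $i,\dots,m-2$. The zoom increments telescope, so

$$(1-\theta)tB\le\sum_{j=m-1-t}^{m-2}L_j+k_{m-1}.$$

For each $t$ this has probability at most $Ce^{-ct}$, by Chernoff's bound and the tail bound for $k_{m-1}$. The sum over $t\ge\ell$ is exponentially small in $\ell$.

In each clear block, the multiplier in (6) vanishes with conditional probability $\mathbb P(G_0=g)>0$. Thus a product of $\ell$ consecutive multipliers is nonzero with exponentially small probability. Their norms are at most $\|G_j\|+\|g\|$. Proposition 4.2 shows that $(\hat Z_j)$ is tame. Therefore $(Z_j)$ is tame, and so are the states within blocks. ∎

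*Proof of Lemma 5.2.* In an active step,

$$X_{n+1}=(A_n-a)X_n+\tilde V_n,\qquad \tilde V_n=V_n+a(X_n-\lfloor X_n\rfloor).$$

In a silent step put $\tilde V_n=V_n$. The states at the starts of periods satisfy $Z_{j+1}=B_jZ_j+D_j$. The $B_j$ are i.i.d., each is independent of $Z_j$, and $\mathbb P(B_j\ne0)\le\eta:=\mathbb P(A\ne a)^L$. Proposition 4.2 gives tameness.

Let $M\ge1$ be the largest norm of a product of the last $t$ gains of the period, over $0\le t\le T$. Then

$$1+\|B_j\|+|D_j|\le M\prod_{n\text{ active}}(1+\|A_n-a\|)\Big(2+\sum_{n\text{ in period}}|\tilde V_n|\Big).$$

By (F1) for the transposes, $T^{-1}\log M\to\lambda^+$ in probability. The convergence also holds in mean, since $\log M\le\sum\log^+\|A_n\|$. For fixed $L$, the other two factors have expected logarithm $O(\log T)$, by Jensen's inequality. Now use

$$1+|Z_{j+1}|\le(1+\|B_j\|+|D_j|)(1+\mathbf 1_{B_j\ne0}|Z_j|).$$

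Taking logarithms and iterating gives

$$\sup_j\mathbb E\log(1+|Z_j|)\le\frac{T\lambda^++o(T)}{1-\eta}.$$

For $\delta>0$, comparison with the summable lattice weights $(1+|z|)^{-d-\delta}$ gives

$$H(\lfloor Z\rfloor)\le(d+\delta)\mathbb E\log(1+|Z|)+C_\delta. \tag{7}$$

This bounds the first message of a period. In an active step, $X_{n+1}-(A_n-a)\lfloor X_n\rfloor$ has norm at most $\sqrt d\,\|A_n\|+|V_n|$. So each later active message has entropy at most $H(A)+O(1)$ given the preceding one. Choose $\delta$ small, then $L$ large, then $T$ large. ∎

*Proof of Lemma 5.3.* Work in the norm of (2), with the construction of Section 3.B′. There are $\rho<1$ and $C_1$ such that, in emergency mode, the conditional mean of $|X_{n+1}|^2$ is at most $\rho|X_n|^2+C_1$. Put $C_0=\mathbb E|X_0|^2+1+C_1/(1-\rho)$ and take the corresponding strategy. Its states have a bounded moment of some order $\beta$. By (1), so do its controls, after decreasing $\beta$. Set $K=N^{2/\beta}$.

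Consider a cycle that starts with second moment at most $C_0$. A union bound gives $\mathbb P(\tau<N)=O(1/N)$. The second moments $e_n$ within the cycle satisfy

$$e_{n+1}\le\rho e_n+C_1+O(K^2)\mathbf 1_{n<N}.$$

They are $O(K^2)$ throughout. For large $N$ they are at most $C_0$ at the end of the cycle. Induction over cycles proves stability.

The messages of a cycle are determined by $\tau$, the first $N$ messages of the uninterrupted strategy, and the emergency messages. By (7) and Cauchy–Schwarz, the emergency message at time $n$ has entropy $O(\mathbb P(\tau\le n)^{1/2}\log N)$ given $\tau$. The total entropy per cycle is thus $RN+O(\sqrt N\log N)$. ∎

## 6. Converse

Call a strategy *$\epsilon$-efficient* if it gives stability in probability at a variable rate below $\Lambda+\epsilon$. Below, the required smallness of $\epsilon$ never depends on the strategy. The required size of the horizon $N$ may.

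Let $Q$ be a quotient of $\mathbb R^d$ by an invariant subspace, of one of two types. To each type we attach a linear map $\pi$.

- **Type I.** All exponents on $Q$ are positive. Here $\pi$ is the identity of $Q$.
- **Type II.** $Q$ is irreducible and unstable. Here $\pi$ is a uniformly random unit functional on $Q$, independent of everything else.

Let $x_n$ and $u_n$ be the images of $X_n$ and $U_n-W_n$ in $Q$. Keeping the same letters for the induced matrices, we have

$$x_{n+1}=A_nx_n-u_n.$$

Write $\mathbf A=A_0^{N-1}$ for the original gains, $\mathbf Y=Y_0^{N-1}$, and $\mathbf W$ for the whole noise sequence. Let $\mathcal G_n=\sigma(Y_0^n,\mathbf W)$, and let $p_n$ be the law of $x_n$ given $\mathcal G_n$. It is absolutely continuous: given $\mathbf W$, the vector $x_n$ is the image of $x_0$ under one of countably many invertible affine maps. The vector $u_n$ is $\mathcal G_n$-measurable. Total variation distance is written $\|p-p'\|$.

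**Lemma 6.1.** *Every strategy that gives stability in probability satisfies*

$$I(\mathbf A;\mathbf Y,\mathbf W,\pi,\pi x_N)\le H(\mathbf Y)-N\Lambda+o(N).$$

*In particular, taking $Q=0$ gives $R_{\rm var}\ge\Lambda$.*

From now on, $sI$ is a scalar atom of $\mu$, and $\Delta$ is the group generated on $Q$ by the matrices $a/s$ with $\mu(a)>0$. It differs from the action of $\Gamma$ only by central scalars. We take $N=km$ and view time as $m$ blocks of length $k\ge2$.

**Lemma 6.2.** *For $\epsilon$-efficient strategies and large $m$, the following hold.*

(a) *In type I, $\sum_{n\le N-2}\mathbb E\|\gamma p_n-p_n\|\le C_\gamma\sqrt\epsilon\,N$ for each $\gamma\in\Delta$. The constant does not depend on the strategy.*

(b) *In either type, suppose that $\Delta$ fixes no nonzero vector. Given $k$ and $\eta>0$, if $\epsilon$ is small enough, the expected number of $j<m$ with*

$$|x_{(j+1)k}-G_{jk,k}x_{jk}|>\eta|G_{jk,k}x_{jk}|$$

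*is at most $\eta m$.*

Next define

$$z_{n,\ell}=\sum_{i=n}^{n+\ell-1}(A_i\cdots A_n)^{-1}u_i,\qquad\text{so that}\qquad x_n-z_{n,\ell}=G_{n,\ell}^{-1}x_{n+\ell}. \tag{8}$$

By (3) and Markov's inequality, we can fix $D$ such that, for every $\ell\ge1$, with probability at least $1-2^{-\ell}$,

$$\|G_{n,\ell}^{-1}\|\le2^{D\ell}\quad\text{and}\quad\mu(A_n)\cdots\mu(A_{n+\ell-1})\ge2^{-D\ell}. \tag{9}$$

Let $\mathcal T\subset\{0,\dots,m\}$ contain $m$. For $j<m$, let $j^+$ be the least element of $\mathcal T$ above $j$, and put $n=jk$ and $\ell=(j^+-j)k$. Say that $j$ is *$K$-foreseen* by $\mathcal T$ if (9) holds and

$$|x_n-z_{n,\ell}|\le2^{-K\ell}|x_n|. \tag{10}$$

**Lemma 6.3.** *Suppose that $\Delta$ fixes no nonzero vector. For every $K>0$ there is $\theta>0$ with the following property. Let $k$ be large, $\epsilon$ small depending on $k$, and the strategy $\epsilon$-efficient. Then for large $m$, with probability at least $2/3$, some $\mathcal T$ has at least $\theta m$ indices that are $K$-foreseen.*

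Let $\mathbb K$ be the field of real algebraic numbers.

**Lemma 6.4.** *Let $\Delta\subset GL_r(\mathbb K)$ act non-amenably on every nonzero invariant subspace of $\mathbb K^r$. There are a finite set $F\subset\Delta$ and a constant $C$, and for every $D'>0$ a constant $K$, with the following property. Whenever $\mathcal Z_\ell\subset\mathbb R^r$ and $|\mathcal Z_\ell|\le2^{D'\ell}$, the set*

$$S=\bigcup_{\ell=k}^NS_\ell,\qquad S_\ell=\{x\ne0:\operatorname{dist}(x,\mathcal Z_\ell)\le2^{-K\ell}|x|\},$$

*satisfies, for every probability $p$ on $\mathbb R^r\setminus\{0\}$,*

$$p(S)\le C\Big(2^{-k}+\sum_{\gamma\in F}\|\gamma p-p\|\Big).$$

### A. Proof of Theorem 1.2

**Part (a) when $\lambda_d>0$.** Suppose that $R_{\rm var}=\Lambda$, and take $Q=\mathbb R^d$. Letting $\epsilon\to0$ in Lemma 6.2(a) yields absolutely continuous laws $p^{(i)}$ with $\|\gamma p^{(i)}-p^{(i)}\|\to0$ for every $\gamma\in\Delta$. Use $d$ independent samples from $p^{(i)}$ as the columns of a matrix. This gives laws on $GL_d(\mathbb R)$ that are asymptotically invariant under left multiplication by $\Delta$.

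A Borel section for the cosets of the closed subgroup $\overline\Gamma$ gives a Borel map $\varphi:GL_d(\mathbb R)\to\overline\Gamma$ with $\varphi(hg)=h\varphi(g)$ for $h\in\overline\Gamma$. Let $\overline\Gamma$ act on a compact metric space containing a point $o$. Push our laws forward by $g\mapsto\varphi(g)o$ and take a weak limit. The limit is $\Delta$-invariant. Averaging over powers of the central element $sI$ and taking another limit gives a $\overline\Gamma$-invariant probability.

Thus $\overline\Gamma$ is amenable. By Proposition 4.1, every component has equal exponents.

**Part (a) when $\Gamma$ is completely reducible.** The given component is a quotient $Q$ of type II, with extreme exponents $\lambda_{\min}<\lambda_{\max}$. By irreducibility, $\Delta$ fixes no nonzero vector. Fix $\kappa\in(\lambda_{\min},\lambda_{\max})$ and $K=\lambda_{\max}-\lambda_{\min}+1$. Take $\theta$ from Lemma 6.3, and consider an $\epsilon$-efficient strategy.

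For $1\le j<m$, put $n=jk$, $G=G_{n-k,k}$ and $x=x_{n-k}$. Take $k$ large and then $\epsilon$ small. By (F1), (F3) and Lemma 6.2(b), all but an arbitrarily small expected fraction of the indices satisfy

$$\|G\|\|G^{-1}\|\le2^{Kk}/8,\qquad |Gx|\ge2^{\kappa k+2}|x|,\qquad |x_n-Gx|\le2^{-Kk}|Gx|.$$

If such an index is $K$-foreseen, then $z=z_{n,\ell}$ satisfies $|z-Gx|\le3\cdot2^{-Kk}|Gx|$. Hence $|G^{-1}z|\le\frac{11}8|x|$ and $|z|\ge\frac58|Gx|$, which gives

$$|G^{-1}z|<2^{-\kappa k}|z|. \tag{11}$$

Let $\mathcal B$ be the event that, for some $\mathcal T$, at least $\theta m/2$ indices satisfy (11). Lemma 6.3 and Markov's inequality give $\mathbb P(\mathcal B)\ge1/2$. This event depends only on $(\mathbf A,\mathbf Y,\mathbf W)$.

Now evaluate $\mathcal B$ under the product of the laws of $\mathbf A$ and $(\mathbf Y,\mathbf W)$. Fix $\mathcal T$ and $(\mathbf Y,\mathbf W)$, and reveal the blocks of gains backwards. By (8), $z$ is known before $G$ is revealed. Since $\kappa>\lambda_{\min}$, (F3) bounds the conditional probability of (11) by a number $\delta_k\to0$. A union bound over $\mathcal T$ and the set of indices bounds the product probability of $\mathcal B$ by

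$$4^m\delta_k^{\theta m/2}\le2^{-m}$$

for large $k$. Here it matters that $\theta$ does not depend on $k$.

Data processing gives $I(\mathbf A;\mathbf Y,\mathbf W)\ge m/2-1$. Lemma 6.1 bounds the same quantity by $\epsilon km$ for large $m$. So no $\epsilon$-efficient strategy exists when $\epsilon$ is small enough.

**Part (b).** We first find a type I quotient to which Lemma 6.4 applies.

If $\lambda_d>0$, then $\Gamma$ is non-amenable by Proposition 4.1. Take a quotient of $\mathbb K^d$ of least dimension on which it acts non-amenably. By minimality and the extension property, it acts non-amenably on every nonzero invariant subspace of that quotient. Extend scalars to $\mathbb R$. The exponents are positive by (F2).

If $\Gamma$ is completely reducible, part (a) lets us assume that the given component has equal exponents, so it is of type I. A decomposition of $\mathbb R^d$ into irreducible summands can be chosen over $\mathbb K$. Indeed, its existence is a first-order statement about finitely many matrices spanning the algebra generated by $\Gamma$, so Tarski's transfer principle for real closed fields applies. By Jordan–Hölder, the given component is isomorphic to one of these summands. Proposition 4.1 shows that the action on it is non-amenable.

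In both cases $\Delta$ fixes no nonzero vector, since its fixed space is defined over $\mathbb K$. Put $D'=\Lambda+D+2$. Take $K$ from Lemma 6.4, and then $\theta$ from Lemma 6.3.

Suppose that a link of fixed rate $R<\Lambda+\epsilon$, with $\epsilon\le1$, gives stability. Given $\mathcal G_n$, let $\mathcal Z_\ell$ be the set of values of $z_{n,\ell}$ as the future symbols vary freely and the gains vary subject to (9). By (4), there are at most $2^{R\ell+1}$ symbol strings. By (9), there are at most $2^{D\ell}$ gain strings. Thus $|\mathcal Z_\ell|\le2^{D'\ell}$.

The corresponding set $S$ is $\mathcal G_n$-measurable. It contains $x_n$ whenever $j=n/k$ is $K$-foreseen by any $\mathcal T$. Summing over $j$ and using Lemmas 6.3, 6.4 and 6.2(a),

$$\tfrac23\theta m\le C\,2^{-k}m+C'\sqrt\epsilon\,km.$$

This fails for large $k$ and then small $\epsilon$. ∎

*Proof of Corollary 1.3.* Combine Theorems 1.1 and 1.2 with Proposition 4.1. The implication from $R_{\rm var}=\Lambda$ to amenability of $\overline\Gamma$ was proved in the first case above. ∎

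*Proof of Corollary 1.4.* Put $\lambda=\mathbb E\log|A|$. If $\lambda<0$, no control is needed. Otherwise, Theorem 1.1(b) covers every $M>2^\lambda$. Suppose that $M\le2^\lambda$, and let $f$ be the density of $X_0$. Summing over message strings,

$$\mathbb P\big(f(X_0)\le K,\ |X_N|\le K\mid\mathbf A,\mathbf W\big)\le2K^2M^N/|G_{0,N}|.$$

By the central limit theorem, $\log|G_{0,N}|\ge N\lambda+N^{1/4}$ with probability tending to $1/2$. For every $K$, the unconditional probability therefore has upper limit at most $1/2$. This rules out stability. ∎

### B. Proofs of Lemmas

*Proof of Lemma 6.1.* Write the full product $G_{0,N}$ in block triangular form, with $G'$ acting on the invariant subspace and $\bar G$ on $Q$. Put $\Psi=\Phi(G')\Phi(\bar G)$. By (F1) and (F2), $N^{-1}\log\Psi\to\Lambda$ in $L^1$.

Let $f$ be the density of $X_0$. Let $E$ be the event that $|X_0|$, $|X_N|$ and $f(X_0)$ are at most $K$, and that the following holds:

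- in type I, all singular values of $\bar G$ are at least $1$;
- in type II, $\sigma_1(\bar G)\ge1$ and $|\pi e|\ge1/K$, where $e$ is a top left singular vector of $\bar G$.

Given $\eta>0$, stability lets us choose $K$ so that $\mathbb P(E)\ge1-\eta$ for large $N$.

Condition on $(\mathbf W,\pi)$. On $\{\mathbf A=\mathbf a,\mathbf Y=y\}$ we have $X_N=G_{0,N}X_0+b$ with $b$ fixed. For fixed $x_0$, the remaining coordinates of $X_0$ allowed by $E$ fill a volume at most $C_K/\Phi(G')$. In type I, the map $x_0\mapsto x_N$ has Jacobian $\Phi(\bar G)$. In type II, use singular coordinates for $x_0$. Coordinate $i\ge2$ is confined to an interval of length $2K/\max(1,\sigma_i(\bar G))$, and $\pi x_N$ has slope of magnitude at least $\sigma_1(\bar G)/K$ in the first coordinate.

In both cases, the law of $(\mathbf A,\mathbf Y,\pi x_N)$ restricted to $E$ has a density

$$\psi(\mathbf a,y,z)\le C_K\,\mu^N(\mathbf a)/\Psi(\mathbf a),$$

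supported on $|z|\le K$. Put $\psi(y,z)=\sum_{\mathbf a}\psi(\mathbf a,y,z)$. Compare it with the product of the unconditional law of $\mathbf Y$ and the uniform law on $\{|z|\le K\}$. The log-sum inequality gives

$$\mathbb E[\mathbf 1_E\log\psi(\mathbf Y,\pi x_N)]\ge-H(\mathbf Y)-O_K(1).$$

Conditioning also on $\mathbf 1_E$, we obtain

$$\begin{aligned}
H(\mathbf A\mid\mathbf Y,\mathbf W,\pi,\pi x_N)
&\ge\mathbb E\Big[\mathbf 1_E\log\frac{\psi(\mathbf Y,\pi x_N)}{\psi(\mathbf A,\mathbf Y,\pi x_N)}\Big]\\
&\ge\mathbb E\Big[\mathbf 1_E\log\frac{\Psi}{\mu^N(\mathbf A)}\Big]-H(\mathbf Y)-O_K(1)\\
&\ge(1-\eta)N(\Lambda+H(A))-H(\mathbf Y)-o(N).
\end{aligned}$$

Subtract this from $H(\mathbf A)=NH(A)$ and let $\eta\to0$. ∎

*Proof of Lemma 6.2.* Put $\pi_n=\pi A_{N-1}\cdots A_n$. The quantity

$$\pi_{n+2}A_{n+1}(A_nx_n-u_n)=\pi x_N+\sum_{i=n+1}^{N-1}\pi_{i+1}u_i \tag{12}$$

is a function of $(\mathbf Y,\mathbf W,\pi,\pi x_N,A_{n+2}^{N-1})$. Hold the value of $\mathcal G_n$ fixed, and let $J_n$ be the mutual information between $(A_n,A_{n+1})$ and (12), conditional on $\pi_{n+2}$. Expand the information in Lemma 6.1 by the chain rule, revealing the gains backwards. The terms for $A_n$ and $A_{n+1}$ together are at least $\mathbb EJ_n$. Hence, for large $N$,

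$$\sum_{n\le N-2}\mathbb EJ_n\le2\epsilon N,\qquad \sum_{n\le N-2}\mathbb E\sqrt{J_n}\le\sqrt{2\epsilon}\,N. \tag{13}$$

Given $\mathcal G_n$, the variables $x_n,A_n,A_{n+1},\pi_{n+2}$ are independent. Consider the laws of (12), given $\mathcal G_n$ and $\pi_{n+2}$, for two fixed values of $(A_n,A_{n+1})$. By Pinsker's inequality, their distance averaged over $\pi_{n+2}$ is at most $C\sqrt{J_n}$. The constant depends only on the probabilities of the two values.

For (a), compare $(a,sI)$ with $(sI,sI)$. Since $\pi_{n+2}$ is invertible, $\|(a/s)p_n-p_n\|\le C_a\sqrt{J_n}$. The triangle inequality extends this to every $\gamma\in\Delta$, and (13) finishes the proof.

For (b), there is a finite set of atoms such that $\max_a|(a-sI)u|\ge c|u|$ for all $u\in Q$. Fix $\mathcal G_n$ with $u_n\ne0$. Choose such an $a$ for $u_n$, and put $v=(a-sI)u_n$. The gain pairs $(sI,a)$ and $(a,sI)$ give

$$\pi_{n+2}(sa\,x_n-au_n)\quad\text{and}\quad\pi_{n+2}(sa\,x_n-su_n),$$

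which differ by the translation $\pi_{n+2}v$.

We claim that some unit functional $\omega$ has $|\omega v|\ge c|v|$, and that translation by $\omega v$ moves the law of $\omega(sa\,x_n)$ by at most $C\sqrt{J_n}$. In type I this is immediate. In type II, irreducibility and compactness give finitely many words $g$ in the atoms with $\max_g|\omega gv|\ge c|\omega||v|$ for all $\omega,v$. Pad them with $sI$ to a common length. For $n\le N-O(1)$, it follows that $|\pi_{n+2}v|\ge c|\pi_{n+2}||v|$ with probability bounded below. A suitable value of $\pi_{n+2}$ in this event, once normalized, proves the claim.

If translation by $t$ moves a law on $\mathbb R$ by at most $\delta$, then every half-open interval of length $|t|$ has mass at most $\delta$. Therefore, for $L\ge1$,

$$\mathbb P(|x_n|\le L|u_n|\mid\mathcal G_n)\le CL\sqrt{J_n}. \tag{14}$$

This also holds when $u_n=0$.

Choose $B$ so that $\|A_n^{\pm1}\|\le B$ throughout a block with probability at least $1-\eta/2$. Choose $L$ so large that this, together with $|u_n|\le|x_n|/L$ throughout the block, forces relative error at most $\eta$. Finally choose $\epsilon$ using (13) and (14). ∎

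*Proof of Lemma 6.3.* Fix $\lambda>0$ below the smallest exponent on $Q$ in type I, or below the largest in type II. Put

$$K'=K+D,\qquad \theta=\frac{\lambda}{4(\lambda+K')},\qquad \xi_j=\max(-\sqrt m,\log|x_{jk}|).$$

Call $j<m$ *regular* if $\xi_{j+1}\ge\xi_j+\lambda k$ and (9) holds at $n=jk$ for all $\ell\ge k$.

By (F1) or (F3), $|G_{jk,k}x_{jk}|\ge2^{\lambda k+1}|x_{jk}|$ with probability tending to one as $k\to\infty$, uniformly in $j$ and the strategy. Lemma 6.2(b) transfers this growth to $x_{(j+1)k}$. The densities of $X_0$ and $W$ give $\sup_n\mathbb P(|x_n|<2^{-\sqrt m})\to0$. So the expected fraction of irregular indices can be made arbitrarily small. Using stability as well, with probability at least $2/3$ there are at most $\theta m$ irregular indices and $\xi_m\le\sqrt m$. Work on this event.

Define

$$\zeta_m=\xi_m,\qquad \zeta_j=\min(\xi_j,\zeta_{j+1}+K'k),\qquad \mathcal T=\{j:\zeta_j=\xi_j\}.$$

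Every increment $\zeta_{j+1}-\zeta_j$ is at least $-K'k$. It is at least $\lambda k$ if $j$ is regular and $j+1\in\mathcal T$. The increments sum to at most $2\sqrt m$. Hence at least $(4\theta-o(1))m$ indices are irregular or have $j+1\notin\mathcal T$. It follows that at least $\theta m$ regular indices lie outside $\mathcal T$.

For such an index, $\xi_j>\zeta_j=\xi_{j^+}+K'\ell$. In particular $\xi_j$ is not truncated, so $|x_{n+\ell}|\le2^{-K'\ell}|x_n|$. Now (8) and (9) give (10). ∎

*Proof of Lemma 6.4.*

**Step 1: a spectral gap on algebraic points.** We claim that $\Omega=\mathbb K^r\setminus\{0\}$ has no $\Delta$-invariant mean. Otherwise, take a subspace of least dimension $e$ among those with positive mass. Its distinct translates have equal mass and null intersections, so there are finitely many. Some subgroup $\Delta_1$ of finite index preserves each of them.

On one such translate $V$, normalize the mean and form its iterated product on $V^e$. This product is $\Delta_1$-invariant. It is concentrated on bases, because proper subspaces of $V$ are null. The image of $\Delta_1$ in $GL(V)$ acts freely on bases, so it has an invariant mean. Thus $\Delta_1$, and hence $\Delta$, acts amenably on the sum of the translates. This contradicts the hypothesis.

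It follows that $\ell^2(\Omega)$ has no sequence of almost invariant unit vectors, since their squares would accumulate at an invariant mean. So for some finite symmetric set $F\ni I$, averaging over $F$ has operator norm at most some $\rho\in(0,1)$. Let $\gamma_t$ be the random walk with uniform steps in $F$, multiplied on the left. Then

$$\mathbb P(\gamma_{2t}v=v)\le\rho^{2t}\qquad(v\in\Omega). \tag{15}$$

**Step 2: non-concentration at real points.** We show that for some $C_0$, and all real $x\ne0$, all $z$ and all $t\ge1$,

$$\mathbb P\big(|\gamma_tx-z|\le2^{-C_0t}|\gamma_tx|\big)\le\rho^t. \tag{16}$$

In this step, implicit constants depend only on $F$. If two independent copies $\gamma_t,\gamma_t'$ both satisfy the event, then $w=(\gamma_t')^{-1}\gamma_t$ satisfies

$$|(w-I)x|\le2^{-C_0t+O(t)}|x|. \tag{17}$$

Stack the matrices $w-I$ over all words of length $2t$ that satisfy (17). Every $r\times r$ minor of the stack has absolute value at most $2^{-C_0t+O(t)}$. These minors lie in a fixed number field, with denominators and Galois conjugates bounded by $2^{O(t)}$. Taking the field norm shows that a nonzero minor has absolute value at least $2^{-O(t)}$.

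For large $C_0$, all the minors therefore vanish, and these words fix a common $v\in\Omega$. By (15), the square of the probability in (16) is at most $\rho^{2t}$.

**Step 3: a supersolution.** Put $1+\kappa=\rho^{-1/2}$. Choose an integer $h$ with $2^{D'}\rho^{h/2}\le1/2$, and set $K=C_0h$. By (16), for every $x\ne0$,

$$(1+\kappa)^{h\ell}\,\mathbb P(\gamma_{h\ell}x\in S_\ell)\le2^{-\ell}.$$

Let $w=1+\kappa\mathbf 1_S$ and $f_t(x)=\mathbb E\prod_{i=0}^tw(\gamma_ix)$. The functions $f_t$ increase with $t$. For $t\ge hN$, split the event $\gamma_tx\in S$ according to $\ell$ and condition at time $t-h\ell$. This gives

$$f_t-f_{t-1}\le\kappa\sum_{\ell=k}^N2^{-\ell}f_{t-h\ell}\le\kappa2^{1-k}f_{t-1}.$$

With $\eta=\kappa2^{2-k}$, the function $\phi=\sum_{t\ge0}(1+\eta)^{-t}f_t$ is therefore bounded and at least $1$. Let $P$ denote averaging over $F$. Since $f_t=wPf_{t-1}$, we have $\phi=w+wP\phi/(1+\eta)$. Hence

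$$\frac{P\phi}{\phi}\le1+\eta-\frac{\kappa}{1+\kappa}\mathbf 1_S. \tag{18}$$

On the other hand, the inequality $b+b^{-1}\ge2$, applied on the common part of $p$ and $\gamma p$, gives

$$\int\frac{\phi(\gamma^{-1}x)}{\phi(x)}\,dp+\int\frac{\phi(\gamma x)}{\phi(x)}\,dp\ge2\big(1-\|\gamma p-p\|\big).$$

Average this over the symmetric set $F$ and compare with the integral of (18). We obtain

$$\frac{\kappa}{1+\kappa}\,p(S)\le\eta+\frac1{|F|}\sum_{\gamma\in F}\|\gamma p-p\|,$$

which is the required bound. ∎

## 7. Conclusion and Future Work

For discrete gains, and under the hypotheses of Theorem 1.2, two things raise the stabilizing rate above volume growth. Unequal growth rates within an unstable irreducible component cost extra bits for every code. An unstable component with algebraic entries that is not virtually abelian costs extra bits for fixed-rate codes, even when all its directions grow equally. If every unstable or marginal component is virtually abelian, the coupling between components costs nothing.

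Our converse leaves open laws without a scalar atom, and systems that are neither completely reducible nor fully unstable. For fixed rates, marginal components that are not virtually abelian are also open. Removing algebraicity would require a replacement for (16). For rotations, that estimate is closely related to the Diophantine condition in the spectral gap problem [21]. The size of the extra rate, gains with a density, and the exact fixed-rate threshold for the second moment are not settled here.

## References

[1] V. Kostina, Y. Peres, G. Ranade and M. Sellke, "Stabilizing a system with an unbounded random gain using only a finite number of bits," arXiv:1805.05535, 2018.

[2] V. Kostina, Y. Peres, G. Ranade and M. Sellke, "Exact minimum number of bits to stabilize a linear system," arXiv:1807.07686, 2018.

[3] V. Kostina, Y. Peres, M. Z. Rácz and G. Ranade, "Rate-limited control of systems with uncertain gain," *Proc. Allerton Conference*, pp. 1189–1196, 2016.

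[4] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Automat. Control*, vol. 49, 2004.

[5] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

[6] M. Athans, R. Ku and S. Gershwin, "The uncertainty threshold principle," *IEEE Trans. Automat. Control*, vol. 22, 1977.

[7] N. Martins, M. Dahleh and N. Elia, "Feedback stabilization of uncertain systems in the presence of a direct link," *IEEE Trans. Automat. Control*, vol. 51, 2006.

[8] K. Okano and H. Ishii, "Data rate limitations for stabilization of uncertain systems over lossy channels," arXiv:1201.1170, 2012.

[9] G. N. Nair, S. Dey and R. J. Evans, "Infimum data rates for stabilising Markov jump linear systems," *Proc. IEEE CDC*, 2003.

[10] D. Liberzon, "Finite data-rate feedback stabilization of switched and hybrid linear systems," *Automatica*, vol. 50, 2014.

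[11] G. O. Berger and R. M. Jungers, "Finite data-rate feedback stabilization of continuous-time switched linear systems with unknown switching signal," arXiv:2009.04715, 2020.

[12] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Automat. Control*, vol. 45, 2000.

[13] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I," *IEEE Trans. Inform. Theory*, vol. 52, 2006.

[14] G. Ranade and A. Sahai, "Control capacity," arXiv:1701.04187, 2017.

[15] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: boundary and entropy," *Ann. Probab.*, vol. 11, 1983.

[16] H. Furstenberg, "Noncommuting random products," *Trans. Amer. Math. Soc.*, vol. 108, 1963.

[17] Y. Benoist and J.-F. Quint, *Random Walks on Reductive Groups*, Springer, 2016.

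[18] E. S. Key, "Lyapunov exponents for matrices with invariant subspaces," *Ann. Probab.*, vol. 16, 1988.

[19] J. Tits, "Free subgroups in linear groups," *J. Algebra*, vol. 20, 1972.

[20] J. Bourgain and A. Gamburd, "On the spectral gap for finitely-generated subgroups of SU(2)," *Invent. Math.*, vol. 171, 2008.

[21] Y. Benoist and N. de Saxcé, "A spectral gap theorem in simple Lie groups," *Invent. Math.*, vol. 205, 2016.

[22] M. D. Donsker and S. R. S. Varadhan, "Asymptotic evaluation of certain Markov process expectations for large time, I," *Comm. Pure Appl. Math.*, vol. 28, 1975.

[23] S. Świerczkowski, "A class of free rotation groups," *Indag. Math.*, vol. 5, 1994.
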